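\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\title{Local Whittle estimation of long-run precision matrices\\
under fractional cointegration:\\ minimax rates for sparse Gaussian systems%
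\footnote{AMS subject classification. Primary: 62M15, 62H12. Secondary: 62C20.}
\footnote{Keywords and phrases: Fractional cointegration, partial spectrum, long memory, graphical models, best subset regression, minimax rates.}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Available guarantees for estimating the long-run precision matrix of a high-dimensional time series need this matrix to be well conditioned. This rules out fractional cointegration, as well as long memory generated by a network. We remove the restriction for Gaussian series. A power law with remainder of order $\lambda^\beta$ is imposed on the inverse spectral density, and its coefficient matrix may be singular. We assume that conditional dependence at low frequencies is $s$-sparse, and that the spectral density and its first $\alpha$ derivatives obey bounds that are invariant under linear transformations of the series. From $N$ observations of $p$ series, a local Whittle estimator based on best subset regression recovers each partial memory parameter and each long-run partial coherency at the rate
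\[
N^{-\frac{\beta}{2\beta+1}}
+\Big(\frac{s\sqrt{\log p}}{N}\Big)^{\frac{4\alpha\beta}{4\alpha\beta+4\alpha+\beta}}
+\Big(\frac{s\log p}{N}\Big)^{\frac{\beta}{\beta+1}} .
\]
The rate is minimax optimal when $5\le s\le p^{1/3}$ and the constants defining the model are large enough. With undersmoothing and stronger sparsity, the memory estimator is asymptotically normal. This gives a test of whether a series has long memory that the other series do not explain. The subset search is exponential in $s$. If the spectral density is well conditioned away from zero, a polynomial-time variant is consistent, at a slower rate, whenever $s\log p=o(N)$.
\end{abstract}

\section{Introduction}\label{s:intro}

The inverse spectral density of a multivariate time series records which components remain related once all others have been accounted for; see \cite{dahlhaus}. Its behavior at zero frequency describes the long-run network of the system. Panels such as realized volatilities or interest rates tend to have long memory. They also tend to move together so closely that some linear combinations are less persistent than the components. This is fractional cointegration, and it makes the standardized spectral density singular at zero. The present paper determines how accurately the long-run network of a sparse Gaussian system can be estimated when such singularities are allowed and the dimension may exceed the sample size.

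Let $X_n=(X_{1,n},\dots,X_{p,n})'$ have spectral density matrix $f$. The standard semiparametric model is
\begin{equation}\label{eq:old}
f(\lambda)=\lambda^{-D_0}G(\lambda)\lambda^{-D_0},\qquad G(\lambda)\to G_0\succ0\quad\text{as }\lambda\to0^+,
\end{equation}
with $D_0=\diag(d_{0,1},\dots,d_{0,p})$. For this model, \cite{bdp} developed a non-asymptotic theory of sparse estimation of $G_0$ and of the long-run precision matrix $P_0=G_0^{-1}$. They estimate $D_0$ by the univariate local Whittle method of \cite{rob95} and then apply a regularized inversion to an estimate of $G_0$. They name sparse fractionally cointegrated models as a topic for further work.

Under cointegration, $G_0$ is singular, and it no longer determines the network. Suppose that $X_2$ is a fractional noise with memory parameter $0.4$, and that $(X_1-X_2,X_3)$ is an independent bivariate white noise with correlation $\varrho$. The limit $G_0$ in \eqref{eq:old} is then the same for every $\varrho$, whereas the partial coherency of $X_1$ and $X_3$ equals $\varrho$.

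We therefore place the power law on the inverse:
\begin{equation}\label{eq:new}
f(\lambda)^{-1}=\lambda^{D_0}P(\lambda)\lambda^{D_0},\qquad P(\lambda)\to P_0\succcurlyeq0\quad\text{as }\lambda\to0^+ .
\end{equation}
The matrix $P_0$ has a positive diagonal but may be singular. If it is invertible, \eqref{eq:new} is the same as \eqref{eq:old}. In general, $1/(f^{-1})_{rr}$ is the spectral density of what remains of $X_r$ after regression on all other series. Hence $d_{0,r}$ is the memory parameter of this residual, and we call it the \emph{partial memory parameter}. The long-run partial coherency of $X_r$ and $X_u$ is $-R_{0,ru}$, where
\[
R_{0,ru}=P_{0,ru}/(P_{0,rr}P_{0,uu})^{1/2}.
\]

Partial memory also bears on the origin of long memory. \cite{chl} and \cite{schennach} showed that a large network of short-memory equations can produce long memory in its components, and \cite{bcl} used this to forecast volatilities. This explanation and \eqref{eq:old} can give the same marginal memory. They differ in partial memory, which is zero in the networks of Remark \ref{r:net} below.

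We study \eqref{eq:new} for Gaussian, possibly nonstationary series under the regularity and sparsity conditions of Section \ref{s:est}. None of these bounds the eigenvalues of $P_0$. Theorem \ref{t:upper} gives non-asymptotic error bounds for new estimators of $D_0$, $R_0$ and $P_0$. Theorem \ref{t:lower} shows that the resulting rates are optimal, both entrywise and in the maximum norm, if the sparsity $s$ lies between $5$ and $p^{1/3}$ and the constants of the model are large enough. The two theorems identify the exact order of sparsity up to which the univariate rate $N^{-\beta/(2\beta+1)}$ survives. Below that order and with undersmoothing, we obtain tests for partial memory and for edges. The estimators use an exhaustive search. For spectral densities that are well conditioned away from zero, we also give a slower-converging version that runs in polynomial time.

Sparse inverse spectral densities have been studied under short memory by \cite{fiecas}, \cite{krampe}, \cite{deb} and \cite{wang}, with guarantees that depend on the conditioning of $f$. \cite{zhai} test graphical models under long memory, but their target is the inverse of the lag-zero covariance matrix, which they take to be bounded. Semiparametric methods for fractional cointegration in fixed dimension are given by \cite{ry} and \cite{rob08}. Besides \cite{bdp}, the work closest to ours concerns independent observations. \cite{misra} showed that subset search recovers Gaussian graphs without eigenvalue conditions, and \cite{ren} obtained optimal entrywise rates for well-conditioned precision matrices by regressing pairs of variables on the rest. We use both ideas. Section \ref{s:comp} explains what changes in the frequency domain.

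Section \ref{s:est} defines the estimators and the model. Section \ref{s:main} states and discusses the results, and Section \ref{s:concl} concludes. The proofs are in Appendix \ref{a:main}, supported by two lemmas in Appendix \ref{a:tech}.

\textit{Notation:} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\ell$ for the Schatten $\ell$-norm, and $\|\cdot\|_F=\|\cdot\|_2$. The symbol $\preccurlyeq$ is the order of Hermitian matrices, a star denotes the conjugate transpose, and $e_r$ is the $r$th unit \emph{row} vector. For disjoint index sets $A,S$, the partial spectral density is
\[
f_{A|S}=f_{AA}-f_{AS}f_{SS}^{-1}f_{SA},\qquad\text{so that}\qquad f_{A|A^c}=((f^{-1})_{AA})^{-1}.
\]
Throughout, $p\ge3$, $s\ge1$ and $\lambda_j=2\pi j/N$. The positive constants $c,C$ may change from line to line. They depend only on the quantities $a,\alpha,\beta,L,h,\theta$ introduced in Section \ref{s:est}.

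\section{Estimation methods and assumptions}\label{s:est}

Fix integers $a,\alpha\ge1$. We observe $X_{1-a},\dots,X_N$ and form the differences $Y_n=\nabla^aX_n$ of order $a$. Put $\kappa(\lambda)=|1-e^{-i\lambda}|^{2a}$. As in \cite{hc}, differencing is followed by tapering. Let $h\not\equiv0$ be a real $C^\infty$ function with compact support in $(0,1)$. Let $h_n$ be proportional to $h(n/N)$, with $2\pi\sum_nh_n^2=1$. For a bandwidth $m$ and a fixed $\theta\in(0,1)$, we use the $M$ frequencies indexed by $\cJ=\{j:\theta m<j\le m\}$. For $j,l\in\cJ$, set
\[
w_j=\kappa(\lambda_j)^{-1/2}\sum_{n=1}^Nh_nY_ne^{-in\lambda_j},\qquad
T_{jl}=2\pi\sum_{n=1}^Nh_n^2e^{-in(\lambda_j-\lambda_l)} .
\]
The transforms of the $r$th series form the vector $W_r=(w_{j,r})_{j\in\cJ}\in\mathbb{C}^M$. The known matrix $T\succcurlyeq0$ has unit diagonal and describes the correlation caused by the taper.

\textit{Partial periodogram:} Divide $\cJ$ into $B$ blocks $J$ of consecutive indices whose sizes differ by at most one. For a set $S$ of series, let $\cV_S\subset\mathbb{C}^M$ be spanned by the vectors
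\[
\big(j^\ell w_{j,u}\mathbf 1_{\{j\in J\}}\big)_{j\in\cJ},\qquad u\in S,\quad 0\le\ell<\alpha,\quad J\text{ a block}.
\]
Let $Q_S$ be the orthogonal projection onto $\cV_S^\perp$. It is block diagonal. With a subscript $J$ denoting the diagonal block of a matrix, let $\Gamma_S$ be the diagonal matrix whose entries on $J$ equal
\begin{equation}\label{eq:gamma}
\gamma_J=|J|/\tr\big((Q_S)_JT_J\big).
\end{equation}
The vector $\wh U_r(S)=\Gamma_S^{1/2}Q_SW_r$ is the residual of a piecewise polynomial regression, corrected for degrees of freedom. For a set $A$ of one or two series and $r,u\in A$, define
\begin{equation}\label{eq:select}
\wh S_A=\bigcup_{r\in A}\ \argmin_{S\subset A^c,\,|S|\le s}\|\wh U_r(S)\|,\qquad
\wh I^A_{j,ru}=\wh U_{j,r}(\wh S_A)\overline{\wh U_{j,u}(\wh S_A)} ,
\end{equation}
where one minimizer is chosen for each $r$.

\textit{Partial local Whittle:} Put $\wh G^A_{ru}(D)=M^{-1}\sum_{j\in\cJ}\lambda_j^{d_r+d_u}\wh I^A_{j,ru}$. Single series give
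\[
\wh d_r=\argmin_{|d|\le a+1}\frac1M\sum_{j\in\cJ}\log\big(\lambda_j^{-2d}\,\wh G^{\{r\}}_{rr}(d)\big),\qquad
\wh P_{rr}=1/\wh G^{\{r\}}_{rr}(\wh d_r),\qquad \wh R_{rr}=1 .
\]
With $\wh D=\diag(\wh d_1,\dots,\wh d_p)$, the pairs $A=\{r,u\}$ give
\[
\wh R_{ru}=-\frac{\wh G^A_{ru}(\wh D)}{\big(\wh G^A_{rr}(\wh D)\,\wh G^A_{uu}(\wh D)\big)^{1/2}},\qquad
\wh P_{ru}=\wh R_{ru}(\wh P_{rr}\wh P_{uu})^{1/2}.
\]
Neither the cointegration rank nor the cointegrating vectors are estimated.

The assumptions involve two further constants, $L\ge1$ and $\beta\in(0,2]$.

\begin{assumption}\label{A1}
The series $Y_n$ is stationary, centered and Gaussian, with $\E Y_{n+k}Y_n'=\int_{-\pi}^\pi e^{ik\lambda}\kappa(\lambda)f(\lambda)d\lambda$. For some real matrix $\Sigma\succ0$,
\[
L^{-1}|\lambda|^{2a}\Sigma\preccurlyeq f(\lambda)\preccurlyeq L|\lambda|^{-2a}\Sigma,\qquad 0<|\lambda|\le\pi .
\]
\end{assumption}

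\begin{assumption}\label{A2}
On $(0,1]$, $f$ is $\alpha$ times continuously differentiable and
$\pm f^{(\ell)}(\lambda)\preccurlyeq L\lambda^{-\ell}f(\lambda)$ for $\ell=1,\dots,\alpha$.
\end{assumption}

\begin{assumption}\label{A3}
Relation \eqref{eq:new} holds with $P_{0,rr}>0$ and
$|P_{ru}(\lambda)-P_{0,ru}|\le L\lambda^\beta(P_{0,rr}P_{0,uu})^{1/2}$ for all $r,u$ and $\lambda\in(0,1]$.
\end{assumption}

\begin{assumption}\label{A4}
For every set $A$ of one or two series, there is a set $S_A\subset A^c$ with $|S_A|\le s$ such that
$f_{A|S_A}(\lambda)\preccurlyeq(1+L\lambda^\beta)f_{A|A^c}(\lambda)$ for $\lambda\in(0,1]$.
\end{assumption}

The first remark below interprets the assumptions. The other three give examples in which the constants do not depend on $p$.

\begin{remark}\label{r:ass}
The matrix $\Sigma$ is unknown and arbitrary. Assumptions \ref{A1} and \ref{A2} are therefore unchanged when $X_n$ is multiplied by any invertible matrix. The first restricts memory parameters to $[-a,a]$, and in particular $|d_{0,r}|\le a$. For $\alpha=1$, the second is a matrix form of the usual condition $|f'|\le Cf/\lambda$. By the Leibniz rule, it holds if
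\begin{equation}\label{eq:crit}
f=\Psi\Psi^*\quad\text{with}\quad\|\Psi^{-1}\Psi^{(\ell)}\|\le C\lambda^{-\ell},\qquad \ell=1,\dots,\alpha .
\end{equation}
Assumption \ref{A4} holds if, for $\lambda\le1$, the nonzero off-diagonal entries of each row of $f(\lambda)^{-1}$ lie in a fixed set of at most $s/2$ positions.
\end{remark}

\begin{remark}\label{r:old}
Let \eqref{eq:old} hold with $|d_{0,r}|<1/2$. Suppose that the eigenvalues of $G(\lambda)$ are bounded away from zero and infinity, that $\|G'(\lambda)\|=O(1/\lambda)$, and that $\|G(\lambda)-G_0\|=O(\lambda^\beta)$. If $G_0^{-1}$ has at most $s/2$ nonzero off-diagonal entries per row, the assumptions hold with $a=\alpha=1$ and $\Sigma=I$. No sparsity is needed at nonzero frequencies. Indeed, using the regression coefficients of $G_0$ in place of those of $G(\lambda)$ raises the residual spectrum by a factor $1+O(\lambda^{2\beta})$.
\end{remark}

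\begin{remark}\label{r:coint}
Let $\mathsf B$ be invertible and let $\mathsf BX_n$ be as in Remark \ref{r:old}, but with memory parameters $d_v^\circ\in[-a,a]$. Suppose that $\mathsf B$ and $G(\lambda)^{-1}$ have fixed patterns with boundedly many nonzero entries per row and column. Suppose also that the nonzero entries of $\mathsf B$ are of order one, and that distinct values among the $d_v^\circ$ differ by at least $\beta$. Then $f^{-1}=\mathsf B'\lambda^{D^\circ}G^{-1}\lambda^{D^\circ}\mathsf B$, and the assumptions hold with
\[
d_{0,r}=\min\{d_v^\circ:\mathsf B_{vr}\ne0\},\qquad P_0=\mathsf B_0'G_0^{-1}\mathsf B_0,\qquad \mathsf B_0=\lim_{\lambda\to0^+}\lambda^{D^\circ}\mathsf B\lambda^{-D_0}.
\]
The cointegration rank and $\|\mathsf B^{-1}\|$ play no role. Small gaps between the $d_v^\circ$ do force a small $\beta$.
\end{remark}

\begin{remark}\label{r:net}
Let $X_n=\mathsf AX_{n-1}+\varepsilon_n$ with standard Gaussian noise. Suppose that $\mathsf A$ is symmetric, with eigenvalues in $[0,1)$, diagonal entries at most $1/2$ and boundedly many nonzero entries per row. Then
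\[
f(\lambda)^{-1}=2\pi\{(I-\mathsf A)^2+2(1-\cos\lambda)\mathsf A\}.
\]
Since $|1-xe^{-i\lambda}|\ge c|\lambda|$ for $x\in[0,1]$, the assumptions hold with $D_0=0$, $\beta=2$, $a=1$, $\Sigma=I$ and any $\alpha$, however close $\|\mathsf A\|$ is to one. Take for $\mathsf A$ the transition matrix of the lazy random walk on a three-dimensional discrete torus, multiplied by $\varrho<1$. As $p\to\infty$ and then $\varrho\to1$, the marginal spectrum tends to a function of order $\int_0^1x^{1/2}(x^2+\lambda^2)^{-1}dx\asymp\lambda^{-1/2}$. In the limit, every component has memory $1/4$ and partial memory zero.
\end{remark}

\section{Main results}\label{s:main}

Section \ref{s:idea} outlines the argument and Section \ref{s:state} gives the rates and the limit laws. Sections \ref{s:greedy} and \ref{s:graph} concern computation and graph recovery. Section \ref{s:comp} relates the results to earlier ones.

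\subsection{Proof idea}\label{s:idea}

Entrywise estimates of $f$ are of little use when $f$ is nearly singular. We work instead with the residual
\[
U_r=W_r-\E(W_r\mid\text{all series outside }A),\qquad r\in A.
\]
It is independent of every candidate regressor. After conditioning, the projections $Q_S$ are fixed, and the size of $Q_SU_r$ is controlled through their ranks. This is why no eigenvalue condition is needed.

The regression coefficients, however, depend on the frequency. Under cointegration the regressors are far larger than the residual, so a very small change in a coefficient matters. A constant coefficient over $\cJ$ can leave an error as large as $U_r$ itself. Assumption \ref{A2} limits the variation of the coefficients relative to the residual spectrum (Lemma \ref{l:reg}). With $B$ blocks, the relative squared error is of order $B^{-2\alpha}$.

Fitting $\alpha sB$ coefficients removes a fraction of order $sB/m$ of the residual energy, which is too much for the optimal rate. The factors \eqref{eq:gamma} cancel the mean of this loss up to order $s/m$, for every $S$. What remains is its fluctuation over at most $p^{2s}$ sets. The partial periodogram thus behaves like the periodogram of the unobserved residual, up to a relative error
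\begin{equation}\label{eq:rho}
\rho=\Big(\frac mN\Big)^\beta+B^{-2\alpha}+\frac{s(\sqrt{B\log p}+\log p)}{m}.
\end{equation}
For the lower bound, we hide part of a white noise in unknown regressors whose coefficients oscillate in frequency. Each regressor has a cointegrated twin, which keeps the oscillations out of $P(\lambda)$.

\subsection{Statements}\label{s:state}

For $t\ge1$, define
\begin{equation}\label{eq:rate}
\epsilon_t=\Big(\frac tN\Big)^{\frac{\beta}{2\beta+1}}
+\Big(\frac{s\sqrt{\log p}}{N}\Big)^{\frac{4\alpha\beta}{4\alpha\beta+4\alpha+\beta}}
+\Big(\frac{s\log p}{N}\Big)^{\frac{\beta}{\beta+1}} .
\end{equation}
For a target accuracy $\epsilon$, we use the tuning parameters
\begin{equation}\label{eq:tune}
m=\lceil N\epsilon^{1/\beta}\rceil,\qquad B=\lceil\epsilon^{-1/(2\alpha)}\rceil .
\end{equation}

\begin{theorem}\label{t:upper}
Let Assumptions \ref{A1}--\ref{A4} hold, and let $t\ge1$ and $r\ne u$.
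\begin{enumerate}
\item[(i)] If $m\ge N^{\beta/4}$, $sB\le cm$ and $\delta:=\rho+\sqrt{t/m}\le c$, then with probability at least $1-Ce^{-t}$,
\[
|\wh d_r-d_{0,r}|+|\wh R_{ru}-R_{0,ru}|\le C\delta,\qquad |\log(\wh P_{rr}/P_{0,rr})|\le C\delta\log(N/m).
\]
\item[(ii)] If $\epsilon=\epsilon_t\le c$ and $m,B$ are given by \eqref{eq:tune}, then with probability at least $1-Ce^{-t}$,
\begin{equation}\label{eq:bounds}
|\wh d_r-d_{0,r}|+|\wh R_{ru}-R_{0,ru}|\le C\epsilon,\qquad |\log(\wh P_{rr}/P_{0,rr})|\le C\epsilon\log(1/\epsilon).
\end{equation}
\end{enumerate}
\end{theorem}

By a union bound, \eqref{eq:bounds} holds for all $r\ne u$ at once with probability at least $1-Cp^2e^{-t}$. Taking $t$ to be a multiple of $\log p$ gives the rate $\epsilon_{\log p}$ in the maximum norm. On the same event, $|\wh P_{ru}-P_{0,ru}|\le C\epsilon\log(1/\epsilon)(P_{0,rr}P_{0,uu})^{1/2}$ for all $r,u$. The next theorem shows that the bounds \eqref{eq:bounds} are sharp, including the logarithm.

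\begin{theorem}\label{t:lower}
Let $a\ge3$, let $L$ exceed a constant depending on $(a,\alpha,\beta)$, and let $5\le s\le p^{1/3}$. Put $\epsilon=\min\{\epsilon_1,1/2\}$. For any estimators $\wt D,\wt R,\wt P$ based on $X_{1-a},\dots,X_N$, each of the events
\[
|\wt d_1-d_{0,1}|\ge c\epsilon,\qquad |\wt R_{12}-R_{0,12}|\ge c\epsilon,\qquad |\log(\wt P_{11}/P_{0,11})|\ge c\epsilon\log(1/\epsilon)
\]
has probability at least $1/4$ under some process satisfying Assumptions \ref{A1}--\ref{A4} with $\Sigma=I$. The same is true with $\epsilon=\min\{\epsilon_{\log p},1/2\}$ if the errors are replaced by their maxima over all indices.
\end{theorem}

\begin{remark}
For $\alpha=1$ and $\beta=2$, the entrywise rate is
$N^{-2/5}+(s\sqrt{\log p}/N)^{4/7}+(s\log p/N)^{2/3}$.
In general, the first term of $\epsilon_1$ is the univariate minimax rate of \cite{grs}. Put $m_0=N^{2\beta/(2\beta+1)}$. In the range of Theorem \ref{t:lower}, that rate is attainable if and only if
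\[
s\log p=O(m_0^{1/2})\qquad\text{and}\qquad s\sqrt{\log p}=O\big(m_0^{1/2-1/(8\alpha)}\big).
\]
In the model of Remark \ref{r:old}, $d_{0,r}$ can be estimated from $X_r$ alone, whatever $s$ and $p$ are. For the memory parameters, the last two terms of \eqref{eq:rate} are thus the exact cost of passing to the larger model.
\end{remark}

The limit laws involve the known constants
\[
\Phi=\frac{\int_0^1h^4}{(\int_0^1h^2)^2},\qquad v_\theta=1-\theta-\frac{\theta\log^2\theta}{1-\theta}.
\]

\begin{proposition}\label{p:clt}
Consider any sequence of processes satisfying Assumptions \ref{A1}--\ref{A4} with fixed $a,\alpha,\beta,L$. Let $N\to\infty$, $m\ge N^{\beta/4}$, $sB/m\to0$ and $\sqrt m\rho\to0$. Then
\[
\sqrt m(\wh d_r-d_{0,r})\xrightarrow{d}\mathcal N\big(0,\Phi/(4v_\theta)\big).
\]
If $P_{0,ru}=0$, then $M|\wh R_{ru}|^2/\Phi$ converges in distribution to a standard exponential variable.
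\end{proposition}

A suitable $B$ exists when $m=o(m_0)$, $s\log p=o(m^{1/2})$ and $s\sqrt{\log p}=o(m^{1/2-1/(8\alpha)})$. With a nearly flat taper and a small $\theta$, the variance is arbitrarily close to the value $1/4$ of \cite{rob95}. The statistic $(4mv_\theta/\Phi)^{1/2}\wh d_r$ tests whether $X_r$ has long memory of its own. Its level is asymptotically correct, uniformly over the networks of Remark \ref{r:net}, and its power tends to one when $\sqrt m\,d_{0,r}\to\infty$.

\subsection{An alternative estimator in polynomial time}\label{s:greedy}

The minimization in \eqref{eq:select} examines up to $p^s$ sets. It can be replaced by forward selection. Start from $S=\emptyset$ and repeatedly add the series in $A^c$ that most reduces $\|Q_SW_r\|$. Stop after $k_0$ steps, or when no series is left. The number of least squares problems, and their size, is then polynomial in $N$ and $p$, with exponents that do not depend on $s$.

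\begin{proposition}\label{p:greedy}
Let Assumptions \ref{A1}--\ref{A4} hold with a diagonal $\Sigma$, and suppose that
\[
\epsilon:=(s\log p/N)^{\beta/(3\beta+4a+1)}\le c .
\]
Use \eqref{eq:tune} and forward selection with $k_0=\lceil s\epsilon^{-1-4a/\beta}\rceil$. Then \eqref{eq:bounds} holds for all $r\ne u$ with probability at least $1-Cp^{2-1/\epsilon}$.
\end{proposition}

A diagonal $\Sigma$ means that the standardized spectral density is well conditioned away from zero. It may still degenerate at zero. The processes in Theorem \ref{t:lower} are of this kind. In the range of that theorem and for diagonal $\Sigma$, uniformly consistent estimation is therefore possible if and only if $s\log p=o(N)$, and it is then possible in polynomial time.

\subsection{Graphical model selection consistency}\label{s:graph}

Let $\wh R^{\,\tau}$ be obtained from $\wh R$ by setting to zero the off-diagonal entries of modulus at most $\tau$.

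\begin{corollary}\label{c:graph}
In the setting of Theorem \ref{t:upper}(ii), let $\tau=C\epsilon_t$ with $C$ as in \eqref{eq:bounds}. With probability at least $1-Cp^2e^{-t}$, the matrix $\wh R^{\,\tau}$ vanishes wherever $P_0$ does, is nonzero wherever $|R_{0,ru}|>2\tau$, and satisfies $\|\wh R^{\,\tau}-R_0\|\le2s\tau$.
\end{corollary}

\subsection{Comparison to existing results}\label{s:comp}

\textit{\cite{bdp}:} Their results need $\lambda_{\min}(G_0)$ to be bounded below, and their bounds grow with $\sup_\lambda\|G(\lambda)\|$. If $\Delta_2<1/2$ is the upper limit of the memory parameters, their bound for $D_0$ is of order at least $(\log p/m^{1-2\Delta_2})^{1/4}$, and it enters their bounds for $P_0$. The exponents in Theorem \ref{t:upper} do not depend on the memory. On the other hand, their theory covers sub-Gaussian linear processes, asks only for entrywise smoothness of $G$, and uses convex programs for the inversion.

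\textit{\cite{misra} and \cite{ren}:} For $m$ independent observations, the entrywise rate of \cite{ren} is $m^{-1/2}+s\log p/m$, and \cite{misra} show that poor conditioning does not hinder graph recovery. In both papers the regression coefficients are constants. Here they vary with the frequency, and minimizing \eqref{eq:rho} over $B$ produces the additional term $(s\sqrt{\log p}/m)^{4\alpha/(4\alpha+1)}$. A term of this form is known from signal detection in sparse additive models; see \cite{gi} and \cite{kg}. Our lower bound uses random supports and random signs, as is customary in that literature. The computation is made directly for stationary Gaussian processes, without approximating the Fourier transforms by independent variables.

\section{Conclusions}\label{s:concl}

For sparse Gaussian systems, the long-run network can be estimated without inverting a long-run variance matrix. Modeling the inverse spectral density places ordinary multivariate long memory, fractional cointegration and network-generated memory in one class. In the range of Theorem \ref{t:lower}, the minimax rate over this class is \eqref{eq:rate}.

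Three questions remain open. The proofs use the independence of residuals and regressors, so they do not cover non-Gaussian linear processes. The tuning parameters depend on $s$, $\alpha$ and $\beta$, and we have not studied their selection from data. Finally, we do not know whether the rate \eqref{eq:rate} can be reached in polynomial time.

\appendix
\section{Proofs of the main results}\label{a:main}

\subsection{Upper bounds and limit laws}\label{a:upper}

In this section and in Appendix \ref{a:tech}, Assumptions \ref{A1}--\ref{A4} hold, $N^{\beta/4}\le m\le cN$ and $B\le cm$. Fix a set $A$ of one or two series, and let $\cF$ be generated by $\{Y_{u,n}:u\notin A,\ n\in\mathbb Z\}$. For $r\in A$, put
\[
g=f_{A|A^c},\qquad\sigma_r^2=g_{rr}(\lambda_m),\qquad\mu_r=\E(W_r\mid\cF),\qquad U_r=W_r-\mu_r .
\]
The Gaussian vector $(U_r)_{r\in A}$ is independent of $\cF$. The assumptions are invariant, and the estimators equivariant, under rescaling of the individual series. We may thus choose the scales as convenient in each step. A \emph{weight matrix} is a nonrandom real matrix $\Omega=\diag(\omega_j)_{j\in\cJ}$ with $|\omega_j|\le1$ and $|\omega_{j+1}-\omega_j|\le1/m$.

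We use three standard inequalities. Let $\xi$ be a centered complex vector with jointly Gaussian real and imaginary parts and $\|\E\xi\xi^*\|\le C$. The covariance matrix of these parts then also has norm at most $C$. For a fixed matrix $\Delta$, a fixed vector $z$ and $x\ge1$, each of
\begin{equation}\label{eq:gauss}
\begin{gathered}
|\xi^*\Delta\xi-\E\xi^*\Delta\xi|\le C(\|\Delta\|_F\sqrt x+\|\Delta\|x),\\
|z^*\xi|\le C\|z\|\sqrt x,\qquad \|\xi\|^2\le2\E\|\xi\|^2+Cx
\end{gathered}
\end{equation}
holds with probability at least $1-4e^{-x}$. The first is the Hanson--Wright inequality \citep{rv}. The other two follow from Gaussian concentration.

\begin{lemma}\label{l:key}
Let $\sigma_r=1$ for $r\in A$, and let $\Omega$ be a weight matrix. Let $k,t\ge1$ with $kB\le cm$, and put $x=k\log p+t$ and $y=\sqrt{kBx}+x$. With probability at least $1-Ce^{-t}$, for all $r,u\in A$ and all $S\subset A^c$ with $|S|\le k$,
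\begin{align}
|\wh U_u(S)^*\Omega\wh U_r(S)-U_u^*\Omega U_r|&\le C\Big(y+\sum_{v\in A}\|Q_S\mu_v\|^2\Big),\label{eq:key1}\\
\|Q_S\mu_r\|^2&\le2\big(\|\wh U_r(S)\|^2-\|U_r\|^2\big)+Cy .\label{eq:key2}
\end{align}
\end{lemma}

\begin{proof}
Condition on $\cF$ and fix $S$. Then $Q=Q_S$, $\Gamma=\Gamma_S$ and the $\mu_r$ are fixed. With $\Delta=Q\Gamma\Omega Q-\Omega$, the difference in \eqref{eq:key1} equals
\begin{equation}\label{eq:expand}
U_u^*\Delta U_r+(Q\mu_u)^*\Gamma\Omega QU_r+U_u^*Q\Gamma\Omega(Q\mu_r)+(Q\mu_u)^*\Gamma\Omega(Q\mu_r).
\end{equation}
Each block has size of order $m/B$, and $I-Q_J$ is a projection of rank at most $\alpha k$. By Lemma \ref{l:dft}(i), $\|T\|\le C$. Hence
\begin{equation}\label{eq:gam}
1\le\gamma_J\le1+Ck/|J|\le2 .
\end{equation}
Write $\Delta_J=(\gamma_J-1)Q_J\Omega_JQ_J+(Q_J\Omega_JQ_J-\Omega_J)$. The second term has rank at most $2\alpha k$. The linear map $\Omega_J\mapsto\Delta_J$ therefore satisfies
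\begin{equation}\label{eq:nuc}
\|\Delta_J\|\le C\|\Omega_J\|,\qquad\|\Delta_J\|_1\le Ck\|\Omega_J\| .
\end{equation}
In particular, $\|\Delta\|\le C$ and $\|\Delta\|_F^2\le CkB$.

The conditional mean of $U_u^*\Delta U_r$ is $\sum_J\tr(\Delta_J(\E U_rU_u^*)_J)$. Pick $j\in J$. By Lemma \ref{l:dft}(i) and \eqref{eq:band}, $(\E U_rU_u^*)_J$ is within $C/B$ of $g_{ru}(\lambda_j)T_J$ in spectral norm. Likewise, $\Omega_J$ is within $C/B$ of $\omega_jI$. By \eqref{eq:nuc}, these two replacements change the trace by at most $Ck/B$. After them, the trace is
\[
\omega_jg_{ru}(\lambda_j)\big(\gamma_J\tr(Q_JT_J)-|J|\big)=0 .
\]
The conditional mean is thus at most $Ck\le Cx$ in modulus.

The covariance of $(U_r)_{r\in A}$ has bounded norm by Lemma \ref{l:dft}(i), so \eqref{eq:gauss} applies. With probability at least $1-Ce^{-x}$, the first term of \eqref{eq:expand} is at most $Cy$ in modulus, and the next two are at most $C\sqrt x(\|Q\mu_r\|+\|Q\mu_u\|)$. This gives \eqref{eq:key1}. For $\Omega=I$ and $u=r$, the last term of \eqref{eq:expand} is at least $\|Q\mu_r\|^2$, and the same bounds give \eqref{eq:key2}. There are at most $p^k$ sets $S$, and a union bound completes the proof.
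\end{proof}

\begin{proof}[Proof of Theorem \ref{t:upper}]
The steps below use boundedly many events, each of probability at least $1-Ce^{-t}$.

\textit{Partial periodogram:} Take $\sigma_r=1$ for $r\in A$, and $k=2s$. Let $V_r$ be as in Lemma \ref{l:dft}(ii). That lemma and \eqref{eq:gauss} give
\[
\|Q_{S_A}\mu_r\|^2\le\|V_r\|^2\le C(m\rho+t).
\]
By \eqref{eq:key1} with $\Omega=I$, we get $\|\wh U_r(S_A)\|^2-\|U_r\|^2\le C(m\rho+y)$. The minimizer $S$ in \eqref{eq:select} satisfies the same inequality, so $\|Q_S\mu_r\|^2\le C(m\rho+y)$ by \eqref{eq:key2}. Enlarging $S$ to $\wh S_A$ cannot increase $\|Q_S\mu_r\|$. Now apply \eqref{eq:key1} to $\wh S_A$ and restore the scales. For a given weight matrix,
\begin{equation}\label{eq:oracle}
\Big|\sum_j\omega_j\wh I^A_{j,ru}-U_u^*\Omega U_r\Big|\le C\sigma_r\sigma_u\big(m\rho+\sqrt{sBt}+t\big).
\end{equation}
By Lemma \ref{l:dft}(i) and \eqref{eq:gauss}, $U_u^*\Omega U_r$ is within $C\sigma_r\sigma_u(\sqrt{mt}+t)$ of $\sum_j\omega_jg_{ru}(\lambda_j)$. Since $sB\le m$ and $t\le m$,
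\begin{equation}\label{eq:master}
\Big|\frac1M\sum_j\omega_j\big(\wh I^A_{j,ru}-g_{ru}(\lambda_j)\big)\Big|\le C\sigma_r\sigma_u\delta .
\end{equation}
The next two steps use only \eqref{eq:master} and $(m/N)^\beta\le C\delta\le c$. In them, we scale the series so that $P_0$ has unit diagonal.

\textit{Diagonal elements:} Let $A=\{r\}$. Then $\lambda_j^{2d_{0,r}}g(\lambda_j)=1/P_{rr}(\lambda_j)=1+O(\delta)$. Put
\[
\wt I_j=\lambda_j^{2d_{0,r}}\wh I^A_{j,rr},\qquad\nu_j=\log j-\frac1M\sum_{l\in\cJ}\log l,\qquad F(z)=\frac1M\sum_je^{2z\nu_j}\wt I_j .
\]
The difference $z_r=\wh d_r-d_{0,r}$ minimizes $F$ over a bounded interval that contains $[-1,1]$. We have $|\nu_j|\le C$, $\sum_j\nu_j=0$ and $\sum_j\nu_j^2\ge cM$. The numbers $(j/m)^{2d_{0,r}}\nu_j^\ell$ form a weight matrix after division by a constant, so \eqref{eq:master} yields
\begin{equation}\label{eq:mom}
\frac1M\sum_j\nu_j^\ell\wt I_j=\frac1M\sum_j\nu_j^\ell+O(\delta),\qquad\ell=0,1,2 .
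\end{equation}
Thus $F(0)=1+O(\delta)$ and $|F'(0)|\le C\delta$, while $F''(z)\ge e^{-C|z|}F''(0)\ge c$ on the interval. It follows that $|z_r|\le C\delta$. Moreover,
\[
\log\wh P_{rr}=-\log F(z_r)-\frac{2z_r}{M}\sum_j\log\lambda_j=O\big(\delta\log(N/m)\big).
\]

\textit{Off-diagonal elements:} Let $A=\{r,u\}$ and $\phi_j=1/\det P_{AA}(\lambda_j)$. The $\phi_j$ can be arbitrarily large. However, the formula for the inverse of a $2\times2$ matrix shows that they appear as a common factor:
\[
\big(\lambda_j^{d_{0,v}+d_{0,v'}}g_{vv'}(\lambda_j)\big)_{v,v'\in A}=P_{AA}(\lambda_j)^{-1}=\phi_j\{K+O(\delta)\},\qquad
K=\begin{pmatrix}1&-R_{0,ru}\\-R_{0,ur}&1\end{pmatrix}.
\]
By the diagonal entries of this identity and \eqref{eq:band}, all $\phi_j$ are of the same order as $\lambda_m^{2d_{0,v}}\sigma_v^2$, for either $v\in A$. Let $\bar\phi$ be their average. Then \eqref{eq:master} gives $\wh G^A(D_0)=\bar\phi\{K+O(\delta)\}$. So the estimator computed with $D_0$ in place of $\wh D$ is within $C\delta$ of $R_{0,ru}$.

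Up to sign, this estimator is the normalized inner product of the two vectors $(\lambda_j^{d_{0,v}}\wh U_{j,v}(\wh S_A))_j$, $v\in A$. Passing to $\wh D$ multiplies each vector by a positive scalar, which cancels, and multiplies its coordinates by $(j/m)^{z_v}=1+O(\delta)$. The normalized inner product changes by $O(\delta)$. This proves (i).

\textit{Choice of $m$ and $B$:} For $\epsilon=\epsilon_t$, \eqref{eq:rate} and \eqref{eq:tune} give
\[
t\le m\epsilon^2,\qquad s\log p\le m\epsilon,\qquad s\sqrt{\log p}\le m\epsilon^{1+1/(4\alpha)} .
\]
Hence $\delta\le C\epsilon$ and $sB/m\le C\epsilon^{3/4}$. Also $m\ge N^{2\beta/(2\beta+1)}\ge N^{\beta/4}$ and $\log(N/m)\le\beta^{-1}\log(1/\epsilon)$. Thus (ii) follows from (i).
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:clt}]
Scale $P_0$ to have unit diagonal. Let $A=\{r\}$ for the first claim and $A=\{r,u\}$ for the second. In both cases $P_{AA}(\lambda)^{-1}=I+O(\lambda^\beta)$. Put $\xi_{j,v}=\lambda_j^{d_{0,v}}U_{j,v}$. By Lemma \ref{l:dft}(i), for $v,v'\in A$,
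\begin{equation}\label{eq:xi}
\E\xi_{j,v}\overline{\xi_{l,v'}}=\mathbf 1_{\{v=v'\}}T_{jl}+O\big(\rho(1+|j-l|)^{-2}\big),\qquad\E\xi_{j,v}\xi_{l,v'}=O(N^{-3}).
\end{equation}
For fixed $j-l$, $T_{jl}$ converges to the corresponding Fourier coefficient of $h^2/\int h^2$. Dominated convergence and Parseval's identity then give
\begin{equation}\label{eq:var}
\sum_{j,l}|T_{jl}|^2\sim M\Phi,\qquad\sum_{j,l}\nu_j\nu_l|T_{jl}|^2\sim\Phi\sum_j\nu_j^2\sim m\Phi v_\theta .
\end{equation}
A real quadratic form in a Gaussian vector is a weighted sum of independent $\chi^2_1$ variables. If its matrix and the covariance have bounded norms, the weights are bounded. By Lyapunov's theorem, the standardized form is then asymptotically normal as soon as its variance diverges.

For the first claim, $z_r=O_\Prob(m^{-1/2})$ by Theorem \ref{t:upper}, and $F'(z_r)=0$ with probability tending to one. The mean value theorem, \eqref{eq:mom} and \eqref{eq:oracle} give
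\[
z_r=-\frac{\sum_j\nu_j\wt I_j}{2mv_\theta(1+o_\Prob(1))},\qquad
\sum_j\nu_j\wt I_j=\sum_j\nu_j|\xi_{j,r}|^2+O_\Prob(m\rho).
\]
By \eqref{eq:xi}, \eqref{eq:var} and the Gaussian fourth moment formula, the last sum has mean $O(m\rho)=o(\sqrt m)$ and variance $m\Phi v_\theta(1+o(1))$. The first claim follows.

For the second claim, put $z=z_r+z_u$ and expand $(j/m)^z=1+z\log(j/m)+O(z^2)$ in $\lambda_m^{-z}\wh G^A_{ru}(\wh D)$. The linear term contributes $O_\Prob(1/m)$, by \eqref{eq:master} and $P_{0,ru}=0$. So does the remainder, by the Cauchy--Schwarz inequality. The quantities $\lambda_m^{-2z_v}\wh G^A_{vv}(\wh D)$ tend to one in probability. Together with \eqref{eq:oracle}, this gives
\[
\wh R_{ru}=-\frac{1+o_\Prob(1)}{M}\sum_j\xi_{j,r}\overline{\xi_{j,u}}+o_\Prob(m^{-1/2}).
\]
By \eqref{eq:xi} and \eqref{eq:var}, the sum has mean $o(\sqrt m)$, variance $M\Phi(1+o(1))$ and pseudo-variance $o(m)$. Each real linear combination of its real and imaginary parts is a quadratic form as above. Divided by $\sqrt{M\Phi}$, the sum therefore converges to a standard complex normal variable.
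\end{proof}

\begin{proof}[Proof of Proposition \ref{p:greedy}]
Take $t=\epsilon^{-1}\log p$ and $k=2k_0$. We have $m\ge N^{4/5}$ and $m\ge s\log p\,\epsilon^{-3-4a/\beta}$. Hence
\begin{equation}\label{eq:gr}
t\le m\epsilon^2,\qquad k(B+\log p)\le Cm\epsilon,\qquad s(N/m)^{4a}\le k_0\epsilon .
\end{equation}
In particular, $y\le Cm\epsilon$ in Lemma \ref{l:key}.

Fix $r\in A$. By Lemma \ref{l:dft}(ii), $W_r=U_r+V_r+\sum_{u\in S_A}\zeta_u$, where $\zeta_u=(\pi_{j,u}w_{j,u})_j\in\cV_{\{u\}}$. We first bound $\Lambda=\sum_u\|\zeta_u\|$. Scale the series so that $\Sigma=I$. Assumption \ref{A1} and Lemma \ref{l:dft}(ii) give
\[
\|\pi_j\|^2\le L\lambda_m^{-2a}(e_r-\pi_j)f(\lambda_m)(e_r-\pi_j)^*\le C\lambda_m^{-2a}\sigma_r^2 .
\]
Since $\kappa f\preccurlyeq LI$ and $\|T\|\le C$, the covariance of the array $(w_{j,u})_{j,u}$ has norm at most $C\lambda_m^{-2a}$. The covariance of $(\zeta_u)_u$ thus has norm at most $C\lambda_m^{-4a}\sigma_r^2$ and trace at most $Cm\lambda_m^{-4a}\sigma_r^2$. By \eqref{eq:gauss} and \eqref{eq:gr},
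\[
\Lambda^2\le s\sum_u\|\zeta_u\|^2\le Ck_0m\epsilon\sigma_r^2 .
\]
This inequality does not depend on the scales, and we now take $\sigma_r=1$ for $r\in A$.

The selection is analyzed as in \cite{barron}. Let $E_\ell=Q_SW_r$ be the residual after $\ell$ steps, and put $b_\ell=\|E_\ell\|^2-\|U_r+V_r\|^2$. With $\Pi_u$ the projection onto $\cV_{\{u\}}$,
\[
\|E_\ell\|^2=E_\ell^*W_r\le\Lambda\max_{u\notin A}\|\Pi_uE_\ell\|+\tfrac12\|E_\ell\|^2+\tfrac12\|U_r+V_r\|^2 .
\]
Adding $u$ reduces the squared residual by at least $\|\Pi_uE_\ell\|^2$. So $b_{\ell+1}\le b_\ell-b_\ell^2/(4\Lambda^2)$ while $b_\ell>0$. As long as the $b_\ell$ stay positive, their reciprocals grow by at least $1/(4\Lambda^2)$ per step. The final value of $b_\ell$ is therefore at most $4\Lambda^2/k_0\le Cm\epsilon$. It is nonpositive if all series have been selected.

By \eqref{eq:gauss}, $\|U_r\|^2\le Cm$ and $\|V_r\|^2\le Cm\epsilon$. Conditionally on $\cF$, it also gives $|V_r^*U_r|\le C\sqrt t\|V_r\|$. With \eqref{eq:gam}, the selected set satisfies $\|\wh U_r(S)\|^2\le\|U_r\|^2+Cm\epsilon$. Hence $\|Q_S\mu_r\|^2\le Cm\epsilon$ by \eqref{eq:key2}. As in the proof of Theorem \ref{t:upper}, this yields \eqref{eq:master} with $\delta=C\epsilon$, and then \eqref{eq:bounds}. A union bound over $r,u$ gives the stated probability.
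\end{proof}

\begin{proof}[Proof of Corollary \ref{c:graph}]
Let $u\notin S_{\{r\}}\cup\{r\}$ and $A=\{r,u\}$. Then
\[
\Big(1-\frac{|P_{ru}(\lambda)|^2}{P_{rr}(\lambda)P_{uu}(\lambda)}\Big)^{-1}
=\frac{f_{\{r\}|A^c}(\lambda)}{f_{\{r\}|\{r\}^c}(\lambda)}\le1+L\lambda^\beta
\]
by Assumption \ref{A4}, so $P_{0,ru}=0$. Each row of $R_0$ thus has at most $s$ nonzero off-diagonal entries. On the event that \eqref{eq:bounds} holds for all pairs, the first two claims are immediate. The Hermitian matrix $\wh R^{\,\tau}-R_0$ then has at most $s$ nonzero entries per row, each of modulus at most $2\tau$.
\end{proof}

\subsection{Lower bound}

\begin{proof}[Proof of Theorem \ref{t:lower}]
We compare a null process with a mixture of alternatives. If the $\chi^2$-divergence of the mixture from the null is at most one, their total variation distance is at most $1/2$. Any estimator then errs by half the separation of the parameters with probability at least $1/4$, under the null or under some alternative. It suffices to treat the three terms of \eqref{eq:rate} separately. In each case, $\eta$ will be a small constant times the minimum of that term and $1/2$. In particular, $\eta\le\min\{\beta,1\}/2$. Put
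\[
\lambda_*=\eta^{1/\beta},\qquad N'=N+a,\qquad m_*=N'\lambda_*,\qquad B=\lfloor\eta^{-1/(2\alpha)}\rfloor,\qquad y=|\lambda|/\lambda_* .
\]

\textit{Residual spectrum:} Let $\zeta\ge0$ be a fixed smooth function on $(0,\infty)$ that vanishes on $[1,\infty)$. On $(0,1/2]$, take $\zeta(y)^2=\log(1/y)$ for the claims on $D_0$ and $P_0$ (case D), and $\zeta=1$ for the claim on $R_0$ (case R). Define
\[
\psi(\lambda)=e^{-\eta\zeta(y)^2},\qquad\varphi(\lambda)=\sqrt{1-\psi(\lambda)} .
\]
For $\ell\ge1$, the functions $y^\ell\zeta^{(\ell)}$ and $y^\ell(\zeta^2)^{(\ell)}$ are bounded. The function $z\mapsto(1-e^{-z^2})^{1/2}$ is smooth on $[0,\infty)$, and its derivatives are $O(e^{-z^2/2})$. By the chain rule, for $1\le\ell\le\alpha$ and $0<\lambda\le\lambda_*$,
\begin{equation}\label{eq:psi}
\psi\ge cy^\eta,\qquad\varphi\le\sqrt\eta\,\zeta,\qquad|\lambda^\ell\varphi^{(\ell)}|\le C\sqrt{\eta\psi},\qquad|\lambda^\ell(\sqrt\psi)^{(\ell)}|\le C\sqrt\psi .
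\end{equation}
Since $\sum_{\ell\ge2}(1-\psi)^\ell/\ell=\psi-1-\log\psi\le\frac12\log^2\psi$, we also have
\begin{equation}\label{eq:int}
N'\int_{-\pi}^\pi\sum_{\ell\ge2}\frac{(1-\psi)^\ell}{\ell}\,d\lambda\le Cm_*\eta^2 .
\end{equation}

\textit{Hidden regressors:} Let $\chi$ be smooth and real, with support in $[-1,1]$ and $\sum_{b\in\mathbb Z}\chi(z-b)^2=1$. For $b=0,\dots,B$ and $\lambda>0$, put
\[
\varphi_b(\lambda)=i^b\chi(B\sqrt y-b)\varphi(\lambda),\qquad\varphi_b(-\lambda)=\overline{\varphi_b(\lambda)} .
\]
Only consecutive $\varphi_b$ overlap, and of two such functions one is real and the other imaginary. For real $z_b$, therefore,
\begin{equation}\label{eq:orth}
\Big|\sum_bz_b\varphi_b\Big|^2=\sum_bz_b^2|\varphi_b|^2,\qquad\sum_b|\varphi_b|^2=\varphi^2,\qquad\int_{-\pi}^\pi|\varphi_b|^2\le\frac{C\eta\lambda_*}{B}.
\end{equation}
The last bound follows from the substitution $z=\sqrt y$, because $z\zeta(z^2)^2$ is bounded.

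Let $k=s-4$ and $n_0=\lfloor(p-2)/(2k)\rfloor\ge p/(4k)$. Among $3,\dots,p$, reserve $k$ disjoint groups of $n_0$ \emph{candidates}, and a further index $u'$, its \emph{twin}, for each candidate $u$. Form $S$ by drawing one candidate uniformly from each group. With independent uniform signs $\xi_{ub}$, put
\[
q_u=k^{-1/2}\sum_{b=0}^B\xi_{ub}\varphi_b\quad(u\in S),\qquad q=\sum_{u\in S}q_ue_u .
\]
Then $|q_u|^2=\varphi^2/k$ and $\psi+\|q\|^2=1$. With $\vartheta(\lambda)=(1-e^{-i\lambda})^3$, let $\Psi(\lambda)$ have the rows
\[
\Psi_1=\sqrt\psi\,e_1+q,\qquad\Psi_{u'}=e_u+\vartheta e_{u'}\ \text{ for each twin},\qquad\Psi_v=e_v\ \text{ otherwise}.
\]
The alternative is the stationary Gaussian process with $f=O\Psi\Psi^*O'$. Here $O=I$ in case D, and $O$ rotates the first two coordinates by $\pi/4$ in case R. The null process is obtained by setting $\psi=1$ and $q=0$.

\textit{Verification of the assumptions:} The corresponding rows of $\Psi^{-1}$ are $(e_1-q)/\sqrt\psi$, $(e_{u'}-e_u)/\vartheta$ and $e_v$. Thus $\|\Psi\|\le C$ and $\|\Psi^{-1}\|\le C|\lambda|^{-3}$, which gives Assumption \ref{A1} with $\Sigma=I$.

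The nonzero rows of $\Psi^{-1}\Psi^{(\ell)}$ are $\Psi_1^{(\ell)}/\sqrt\psi$ and $(\vartheta^{(\ell)}/\vartheta)e_{u'}$. For $y\le1$ and $\ell\ge1$, the $\ell$th derivative of $\chi(B\sqrt y-b)$ with respect to $\lambda$ is $O(\lambda^{-\ell}B^\ell\sqrt y)$. By \eqref{eq:psi} and $\zeta\sqrt y\le C\sqrt\psi$,
\[
\lambda^\ell\|q^{(\ell)}\|\le CB^\ell\sqrt\eta\,\big(\sqrt\psi+\zeta\sqrt y\big)\le C\sqrt\psi,\qquad1\le\ell\le\alpha .
\]
So \eqref{eq:crit} holds, and with it Assumption \ref{A2}. Next,
\[
O'f^{-1}O=\frac{(e_1-q)^*(e_1-q)}{\psi}+\sum_{u\text{ candidate}}\frac{(e_{u'}-e_u)^*(e_{u'}-e_u)}{|\vartheta|^2}+\sum_{v\ne1,\ v\text{ not a twin}}e_v^*e_v .
\]
The neighbors of a set $A$ lie in $\{1,2\}\cup S$ or are paired with an element of $A$. There are at most $k+4=s$ of them, which gives Assumption \ref{A4}.

For Assumption \ref{A3}, candidates and twins have $d_{0,u}=d_{0,u'}=-3$, with $P_{0,uu}=P_{0,u'u'}=1$ and $P_{0,uu'}=-1$. The other entries in their rows of $P_0$ are zero. All normalized remainders in these rows are $O(\lambda^2)$, because $\lambda^6/|\vartheta|^2=1+O(\lambda^2)$, $\lambda^3/\psi=O(\lambda^2)$, and $q$ vanishes for $y\ge1$. It remains to check the first two coordinates.

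In case D, $(f^{-1})_{11}=1/\psi$, so
\begin{equation}\label{eq:sepD}
d_{0,1}=-\eta/2,\qquad\log P_{0,11}=\eta\log\lambda_*=-\beta^{-1}\eta\log(1/\eta).
\end{equation}
The ratio $P_{11}(\lambda)/P_{0,11}=y^\eta/\psi$ equals one for $y\le1/2$. For $y>1/2$, it is within $C\eta y^\beta=C\lambda^\beta$ of one.

In case R, the upper $2\times2$ block of $f^{-1}$ is a rotation of $\diag(1/\psi,1)$. It is constant for $y\le1/2$ and changes by at most $C\eta\le C\lambda^\beta$ for $y>1/2$. Its limit gives
\begin{equation}\label{eq:sepR}
|R_{0,12}|=\tanh(\eta/2).
\end{equation}
The null satisfies the assumptions in the same way, and the quantities in \eqref{eq:sepD} and \eqref{eq:sepR} vanish under it. The separations are thus of the required order.

\textit{Divergence:} The data are a fixed function of the first coordinate of $O'X$, of the candidates, and of independent noise whose law is the same in all cases. It suffices to consider the first two of these. Let
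\[
\cT(z)=\Big(\frac1{2\pi}\int_{-\pi}^\pi z(\lambda)e^{i(n-n')\lambda}d\lambda\Big)_{n,n'=1,\dots,N'} .
\]
We use the following inequality of \cite{avram}, for $\ell\ge2$:
\begin{equation}\label{eq:avram}
\|\cT(z)\|_\ell^\ell\le\frac{N'}{2\pi}\int_{-\pi}^\pi|z|^\ell .
\end{equation}
If $\|E\|<1$ and $\|\wt E\|<1$, a Gaussian integral shows that the likelihood ratios of $\mathcal N(0,I+E)$ and $\mathcal N(0,I+\wt E)$ to $\mathcal N(0,I)$ have product moment $\det(I-E\wt E)^{-1/2}$ under $\mathcal N(0,I)$.

After division by $2\pi$, the covariance of our observations is $I$ under the null and $I+E$ under an alternative. The only nonzero blocks of $E$ are the real cross-covariances $\cT(q_u)$, $u\in S$, and their transposes. The spectrum of $E$ is symmetric and $I+E\succ0$, so $\|E\|<1$. For two independent draws $(S,\xi)$ and $(\wt S,\wt\xi)$, the product moment is
\[
\det(I-\mathsf M)^{-1}=\exp\sum_{\ell\ge1}\frac{\tr\mathsf M^\ell}{\ell},\qquad
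\mathsf M=\sum_{u\in S\cap\wt S}\cT(q_u)\cT(\wt q_u)' .
\]
Its expectation over the two draws is $1+\chi^2$.

Let $\mathsf k=|S\cap\wt S|$ and $\Lambda=Cm_*\eta/k$, with $C$ large. H\"older's inequality and \eqref{eq:avram} give
\[
|\tr\mathsf M^\ell|\le\Big(\sum_{u\in S\cap\wt S}\|\cT(q_u)\|_{2\ell}\|\cT(\wt q_u)\|_{2\ell}\Big)^\ell\le\Big(\frac{\mathsf k}{k}\Big)^\ell\frac{N'}{2\pi}\int_{-\pi}^\pi(1-\psi)^\ell .
\]
By \eqref{eq:int}, the terms with $\ell\ge2$ sum to at most $\mathsf k\Lambda\eta$. For the first term,
\[
\tr\mathsf M=\sum_{u\in S\cap\wt S}\xi_u'\,\Xi\,\wt\xi_u,\qquad\Xi_{bb'}=k^{-1}\tr\big(\cT(\varphi_b)\cT(\varphi_{b'})'\big),
\]
where $\xi_u=(\xi_{ub})_b$. The Gram matrix $\Xi$ satisfies $\|\Xi\|\le\Lambda/B$, by \eqref{eq:orth} and \eqref{eq:avram} with $\ell=2$. The sign vectors have squared norm $B+1\le2B$. Hence $\xi_u'\Xi\wt\xi_u\le2\Lambda$. Averaging over $\xi_u$ first also gives
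\[
\E\exp(\xi_u'\Xi\wt\xi_u)\le\E\exp\big(\|\Xi\wt\xi_u\|^2/2\big)\le\exp(\Lambda^2/B).
\]
The signs are independent across $u$, so
\[
1+\chi^2\le\E\exp\big\{\mathsf k\big(\min\{2\Lambda,\Lambda^2/B\}+\Lambda\eta\big)\big\}.
\]

Note that $\Lambda\le CN\eta^{1+1/\beta}/s$. Fix $c_0\in(0,1/18)$. If $\eta$ is at most a sufficiently small multiple of the third term of \eqref{eq:rate}, then $\Lambda\le c_0\log p$. For the second term, we get $\Lambda\le c_0\sqrt{B\log p}$. Since $\eta\sqrt B\le1$, the coefficient of $\mathsf k$ is at most $3c_0\log p$ in both cases. The variable $\mathsf k$ is binomial with parameters $k$ and $1/n_0$, and $k/n_0\le4p^{-1/3}$. Therefore
\[
1+\chi^2\le\exp\big\{4p^{-1/3}(p^{3c_0}-1)\big\}\le\exp\big\{12c_0p^{-1/6}\log p\big\}\le2
\]
for small $c_0$. This proves the bounds for the second and third terms, for single entries and hence also for the maxima.

\textit{The first term:} Use no regressors or twins. Draw $v$ uniformly from $\{1,3,\dots,2n_1-1\}$. Take independent components with spectral density $\psi$ in coordinate $v$ and one elsewhere. In case R, rotate each of the pairs $(1,2),(3,4),\dots$ by $\pi/4$. The assumptions and the separations are checked as above. Different values of $v$ give product moment one, so \eqref{eq:avram} and \eqref{eq:int} yield
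\[
\chi^2=n_1^{-1}\Big\{\det\big(I-\cT(1-\psi)^2\big)^{-1/2}-1\Big\}\le n_1^{-1}\big(e^{Cm_*\eta^2}-1\big).
\]
Take $(n_1,t)=(1,1)$ for single entries and $(n_1,t)=(\lfloor p/2\rfloor,\log p)$ for the maxima. The bound is at most one when $\eta\le c(t/N)^{\beta/(2\beta+1)}$.
\end{proof}

\section{Technical results and their proofs}\label{a:tech}

\subsection{Smoothness of regression coefficients}

\begin{lemma}\label{l:reg}
For disjoint sets $A,S$, let $b_S=f_{AS}f_{SS}^{-1}$. On $(0,1]$,
\[
\|f_{A|S}^{-1/2}b_S^{(\ell)}f_{SS}^{1/2}\|\le C\lambda^{-\ell}\quad(1\le\ell\le\alpha),\qquad\pm f_{A|S}^{(1)}\preccurlyeq L\lambda^{-1}f_{A|S}.
\]
\end{lemma}

\begin{proof}
Let $\iota_A$ and $\iota_S$ be the matrices that select the coordinates in $A$ and $S$, and put $K=\iota_A-b_S\iota_S$. Then $Kf\iota_S'=0$ and $KfK^*=f_{A|S}$. Differentiating the first identity $\ell$ times gives
\[
b_S^{(\ell)}f_{SS}=Kf^{(\ell)}\iota_S'-\sum_{n=1}^{\ell-1}\binom\ell nb_S^{(n)}f_{SS}^{(\ell-n)} .
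\]
Multiply by $f_{A|S}^{-1/2}$ on the left and by $f_{SS}^{-1/2}$ on the right. The matrices $f_{A|S}^{-1/2}Kf^{1/2}$ and $f^{1/2}\iota_S'f_{SS}^{-1/2}$ have norm one. Assumption \ref{A2} says that $\|f^{-1/2}f^{(\ell)}f^{-1/2}\|\le L\lambda^{-\ell}$, and it passes to $f_{SS}$. The first claim follows by induction on $\ell$. Finally, $K^{(1)}fK^*=-b_S^{(1)}\iota_SfK^*=0$. Hence $f_{A|S}^{(1)}=Kf^{(1)}K^*$, which gives the second claim.
\end{proof}

We return to the notation of Section \ref{a:upper}, and put $\cI=[\theta\lambda_m/2,2\lambda_m]\subset(0,1]$. Apply Gronwall's inequality to the quadratic forms of $f$ and $g$. For $\lambda\in\cI$, it gives
\begin{equation}\label{eq:band}
\begin{gathered}
cf(\lambda_m)\preccurlyeq f(\lambda)\preccurlyeq Cf(\lambda_m),\qquad cg(\lambda_m)\preccurlyeq g(\lambda)\preccurlyeq Cg(\lambda_m),\\
|g_{ru}(\lambda)|+\lambda_m|g_{ru}^{(1)}(\lambda)|\le C\sigma_r\sigma_u .
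\end{gathered}
\end{equation}
For all $\lambda$, Assumption \ref{A1} and the monotonicity of Schur complements give
\begin{equation}\label{eq:far}
\kappa(\lambda)f(\lambda)\preccurlyeq L\Sigma\preccurlyeq CN^{2a}f(\lambda_m),\qquad\kappa(\lambda)g(\lambda)\preccurlyeq CN^{2a}g(\lambda_m).
\end{equation}

\subsection{Bounds for tapered Fourier transforms}

\begin{lemma}\label{l:dft}
Let $r,u\in A$ and $j,l\in\cJ$.
\begin{enumerate}
\item[(i)] We have $|T_{jl}|\le C(1+|j-l|)^{-3}$, $|\E U_{j,r}U_{l,u}|\le C\sigma_r\sigma_uN^{-3}$ and
\[
|\E U_{j,r}\overline{U_{l,u}}-g_{ru}(\lambda_j)T_{jl}|\le C\sigma_r\sigma_um^{-1}(1+|j-l|)^{-2}.
\]
\item[(ii)] There are nonrandom row vectors $\pi_j$, supported on $S_A$ and polynomial in $j$ of degree less than $\alpha$ on each block, such that $(e_r-\pi_j)f(\lambda_m)(e_r-\pi_j)^*\le C\sigma_r^2$. The vector $V_r=\mu_r-(\pi_jw_j)_{j\in\cJ}$ is Gaussian and $\cF$-measurable, and
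\[
\|\E V_rV_r^*\|\le C\sigma_r^2,\qquad\E\|V_r\|^2\le C\sigma_r^2m\big\{(m/N)^\beta+B^{-2\alpha}+m^{-2}\big\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\sigma_r=\sigma_u=1$. Let $H_j(\lambda)=\sum_nh_ne^{in(\lambda-\lambda_j)}$, so that $T_{jl}=\int_{-\pi}^\pi H_j\overline{H_l}$. Put $x_j=1+N|\lambda-\lambda_j|$, with the distance taken modulo $2\pi$. Repeated summation by parts gives
\begin{equation}\label{eq:kernel}
|H_j(\lambda)|\le C_K\sqrt N\,x_j^{-K}\qquad\text{for every }K .
\end{equation}
Since $x_jx_l\ge1+|j-l|$, it follows that
\begin{equation}\label{eq:conv}
\int_{-\pi}^\pi|H_jH_l|\,(x_jx_l)^2d\lambda\le C(1+|j-l|)^{-3}.
\end{equation}
This proves the bound on $T_{jl}$. Outside $\cI$, we have $x_j\ge cm\ge cN^{\beta/4}$. There $H_j$ is smaller than any fixed power of $1/N$, up to a constant.

Write $Y_n=\int e^{in\lambda}dZ(\lambda)$, and let $|z|_\lambda^2=zf(\lambda)z^*$ for a row vector $z$. For a row-valued function $z(\lambda)$, put $\xi_j[z]=\kappa(\lambda_j)^{-1/2}\int H_jz\,dZ$. Then
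\begin{equation}\label{eq:cov}
\E\,\xi_j[z]\overline{\xi_l[\wt z]}=\int_{-\pi}^\pi H_j\overline{H_l}\,\frac{\kappa(\lambda)}{\sqrt{\kappa(\lambda_j)\kappa(\lambda_l)}}\,zf\wt z^{\,*}\,d\lambda .
\end{equation}
If $\kappa|z|_\lambda^2$ and $\kappa|\wt z|_\lambda^2$ are at most $CN^{2a}$, the part of this integral outside $\cI$ is $O(N^{-3})$. Let $b(\lambda)$ and $b^\circ(\lambda)$ be the rows with index $r$ of $b_{A^c}$ and $b_{S_A}$, padded with zeros to length $p$. Then $\mu_{j,r}=\xi_j[b]$ and $U_{j,r}=\xi_j[e_r-b]$.

\textit{Proof of (i):} For the residuals, $zf\wt z^{\,*}=g_{ru}$ in \eqref{eq:cov}. By \eqref{eq:far}, the part outside $\cI$ is $O(N^{-3})$, and the same holds for the integral defining $T_{jl}$. On $\cI$, \eqref{eq:band} gives
\[
\Big|\frac{\kappa(\lambda)g_{ru}(\lambda)}{\sqrt{\kappa(\lambda_j)\kappa(\lambda_l)}}-g_{ru}(\lambda_j)\Big|\le\frac{C(x_j+x_l)}{m}.
\]
The covariance bound now follows from \eqref{eq:conv}. In the formula for $\E U_{j,r}U_{l,u}$, the factor $\overline{H_l(\lambda)}$ is replaced by $H_l(-\lambda)$. Since $\lambda$ and $-\lambda$ cannot both lie in $\cI$, the whole integral is $O(N^{-3})$.

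\textit{Proof of (ii):} On each block, take the Taylor polynomial of $b^\circ$ of degree $\alpha-1$ at the first frequency of the block. Let $\pi_j$ be its value at $\lambda_j$. Then $V_{j,r}=\xi_j[b-\pi_j]$. For any $z$ supported on $A^c$, orthogonality of the residual gives
\begin{equation}\label{eq:pyth}
|e_r-z|_\lambda^2=g_{rr}(\lambda)+|b(\lambda)-z|_\lambda^2 .
\end{equation}
With $z=b^\circ(\lambda)$, Assumption \ref{A4} yields $|b(\lambda)-b^\circ(\lambda)|_\lambda^2\le C\lambda_m^\beta$ on $\cI$. Lemma \ref{l:reg}, Assumption \ref{A4} and \eqref{eq:band} give $|(b^\circ)^{(\ell)}(\lambda')|_\lambda\le C\lambda_m^{-\ell}$ for $\lambda,\lambda'\in\cI$ and $1\le\ell\le\alpha$. A block has width at most $C\lambda_m/B$. For $\lambda\in\cI$, we thus obtain
\begin{align}
|b(\lambda)-\pi_j|_\lambda&\le|b(\lambda)-b^\circ(\lambda)|_\lambda+|b^\circ(\lambda)-b^\circ(\lambda_j)|_\lambda+|b^\circ(\lambda_j)-\pi_j|_\lambda\notag\\
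&\le C\big(\lambda_m^{\beta/2}+x_j/m+B^{-\alpha}\big).\label{eq:approx}
\end{align}
At $\lambda=\lambda_m$, \eqref{eq:pyth} and \eqref{eq:approx} give $|e_r-\pi_j|_{\lambda_m}\le C$. For all $\lambda$, \eqref{eq:pyth} and \eqref{eq:far} then give
\[
\kappa(\lambda)|b(\lambda)-\pi_j|_\lambda^2\le\kappa(\lambda)|e_r-\pi_j|_\lambda^2\le CN^{2a}.
\]
Frequencies outside $\cI$ therefore contribute $O(N^{-3})$ to \eqref{eq:cov}. By \eqref{eq:approx} and \eqref{eq:conv},
\[
|\E V_{j,r}\overline{V_{l,r}}|\le C\big(\lambda_m^\beta+m^{-2}+B^{-2\alpha}\big)(1+|j-l|)^{-3}+CN^{-3}.
\]
Summing over a row bounds the spectral norm, and summing over the diagonal bounds $\E\|V_r\|^2$.
\end{proof}

\end{document}
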